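# One-pass sequence segmentation in near-optimal space

Claude

*Autonomous unpublished manuscript*

## Abstract

In sequence segmentation, $n$ points are split into $k$ contiguous segments, each replaced by one representative, so as to minimize the $E_1$ or $E_2$ error. Terzi and Tsaparas gave a 3-approximation that takes $O(n^{4/3}k^{5/3})$ time, and a streaming version with $O(\sqrt{nk})$ space. We give a randomized $(1+\varepsilon)$-approximation that uses at most $k$ segments and reads the input once. For $d$-dimensional points it takes $nd\cdot\mathrm{poly}(\varepsilon^{-1}\log n)$ time, for every $k$, and stores $O(k\varepsilon^{-1/2}\log^2 n)+d\cdot\mathrm{poly}(\varepsilon^{-1}\log n)$ words. The best earlier one-pass bounds that we know of are $\tilde O(k^2/\varepsilon)$ and $\tilde O(k/\varepsilon^2)$. We also prove that every one-pass algorithm needs $\Omega(k\varepsilon^{-1/2}/\log^2(1/\varepsilon))$ bits when $k\ge1/\varepsilon$. Thus, for large $k$, the one-pass space complexity is $k/\sqrt\varepsilon$ up to logarithmic factors. With a second pass, the working memory no longer depends on $k$.

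## 1 Introduction

Long sequences, such as sensor readings and network measurements, often have to be summarized while they are produced. A standard summary divides the sequence into $k$ segments and describes each by its mean or median. Finding the summary of least error is the *$k$-segmentation problem*. Dynamic programming solves it with $O(n^2k)$ evaluations of segment errors [3], but keeps the whole sequence in memory.

Terzi and Tsaparas [15] proposed the divide-and-segment (DnS) algorithm, which segments pieces of the input separately and then combines the results. Their main result is that DnS is a 3-approximation for the $E_1$ and $E_2$ errors, with running time $O(n^{4/3}k^{5/3})$. With another choice of piece length it processes a stream in $O(\sqrt{nk})$ space.

In this paper we present the *shift-and-segment* (SnS) algorithm, for both error functions and any dimension $d$. Its approximation factor is $1+\varepsilon$. For fixed $\varepsilon$, its running time is near-linear for every $k$. It makes one pass and stores
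$$O\!\left(\frac{k\log^2n}{\sqrt\varepsilon}\right)+d\cdot\mathrm{poly}\!\left(\frac{\log n}{\varepsilon}\right)$$
words (Theorems 3.1 and 3.2). Our main contribution is this space bound, together with a proof that its leading term is optimal up to logarithmic factors, even for $d=1$ (Theorem 5.1).

The square root has a simple source. While reading a prefix, an algorithm does not know how many segments the rest of the stream will need. It must therefore keep solutions for many budgets. Once the stream is cut into independent chunks, essentially only the convex hull of each chunk's error-versus-budget curve matters, and about $1/\sqrt\varepsilon$ points approximate a convex curve. The difficulty is that cuts consume segments, and the loss of one segment can increase the error by an arbitrary factor. We show how to place the cuts without exceeding $k$ segments.

Unlike DnS, our algorithm is randomized and assumes integer coordinates of polynomial size. The polynomial in the additive term has a large degree, which we have not optimized. The space bound is tight, and improves on earlier bounds, when $k$ is large enough for the leading term to dominate.

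**1.1 Related Work.** Earlier algorithms with guarantees fall into three groups: (i) offline algorithms, (ii) sparse dynamic programs for streams, and (iii) coresets.

In group (i), Guha, Koudas and Shim [6] obtain a $(1+\varepsilon)$-approximation for $E_2$ in $O(n+k^3\log^2n+k^3\varepsilon^{-2}\log n)$ time. Tatti [14] makes their scheme strongly polynomial. Acharya et al. [1] achieve linear time by using $O(k)$ segments instead of $k$.

In group (ii), the algorithm of [5, 6] keeps $O(k^2\varepsilon^{-1}\log n)$ entries of the dynamic-programming table. We use it as a subroutine (Lemma 2.2). Guha [4] improves the streaming bounds for several histogram problems. He also proves lower bounds for algorithms that must estimate the error of every segment; ours needs no such requirement. Konrad and Kozma [9] prove streaming bounds for a different objective, the largest segment sum.

In group (iii), Rosman et al. [11] construct a coreset of size $\tilde O(k/\varepsilon^2)$ for squared error, which can be maintained in a stream. For large $k$ this is the closest earlier result. A coreset evaluates every segmentation, whereas we only need to find a good one.

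We borrow several standard ideas: greedy partitions by a cost threshold [11], shifting [2, 8], merge-and-reduce [7], sparse approximation of convex functions [12], the greedy rule for fractional multiple-choice knapsack [13], and the lower-bound method for the index problem [10]. We prove the versions that we need.

**1.2 Roadmap.** Section 2 gives definitions and two subroutines. Section 3 describes and analyzes SnS, and Section 4 gives its two-pass variant. Section 5 proves the lower bound. Section 6 concludes.

## 2 Preliminaries

Let $T=(t_1,\dots,t_n)$ with $t_i\in\mathbb Z^d$, and fix $p\in\{1,2\}$. For a set $X$ of indices, define
$$\mathrm{cost}(X,\mu)=\sum_{i\in X}\|t_i-\mu\|_p^p,\qquad c(X)=\min_{\mu\in\mathbb R^d}\mathrm{cost}(X,\mu).$$
The function $c$ is monotone, and superadditive on disjoint sets. Its nonzero values are at least $1/2$.

A *segmentation* $S$ is a partition into intervals. Its cost is $\sum_{s\in S}c(s)=E_p(T,S)^p$. It has a *boundary* at $b$ if $b$ and $b+1$ lie in different segments. A *step function* $f$ is a segmentation with an arbitrary representative for each segment. We write $\mathrm{cost}(X,f)$ for the cost of these representatives on $X$.

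**FACT 2.1.** *If $X,Y$ are disjoint subsets of $I$ with $|X|\le|Y|$, then $\mathrm{cost}(X,\mu)\le3\,(c(I)+\mathrm{cost}(Y,\mu))$ for every $\mu$.*

*Proof.* Let $u$ be an optimal representative of $I$, and match each $i\in X$ to a distinct $j\in Y$. Sum the inequalities
$$\|t_i-\mu\|_p^p\le3\left(\|t_i-u\|_p^p+\|u-t_j\|_p^p+\|t_j-\mu\|_p^p\right).\qquad\square$$

**2.1 The segmentation problem.** Let $\mathrm{Opt}(I,j)$ be the least cost of a segmentation of $I$ into at most $j$ segments, and let $V=\mathrm{Opt}([1,n],k)$.

**PROBLEM 1. (ONE-PASS $k$-SEGMENTATION)** *Given $n$, $k\le n$ and $0<\varepsilon\le1$, read $T$ once in order. Output the boundaries of a segmentation into at most $k$ segments whose $E_p$ error is, with probability at least $2/3$, at most $1+\varepsilon$ times the optimum.*

We assume that $d$, $1/\varepsilon$ and the absolute values of the coordinates are $n^{O(1)}$. A word has $O(\log n)$ bits. We put $L=\varepsilon^{-1}\log n$.

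**2.2 Streaming subroutines.** Both subroutines are deterministic and work on an interval $I$ that grows one point at a time.

**LEMMA 2.1. (SKETCH)** *For $n^{-O(1)}\le\eta\le1$, one can maintain an estimate $\hat c(I)\in[c(I),(1+\eta)c(I)]$ with $d\cdot\mathrm{poly}(\eta^{-1}\log n)$ space and time per point.*

*Proof.* For $p=2$, keep the number of points, their sum, and the sum of their squared norms.

For $p=1$ the cost is a sum over coordinates, so let $d=1$. Choose $\theta=\Theta(\eta/\log n)$ with $(1+\theta)^{\log_2n}\le1+\eta/4$. As in a binary counter, divide $I$ into blocks whose lengths are distinct powers of two. For each block keep a displaced copy of its values; a single value is not displaced. To merge two blocks, unite their copies and choose a median among the values. Round each value's distance from that median down to its $\lceil\log_2(1/\theta)\rceil+1$ leading binary digits. This leaves $O(\theta^{-1}\log n)$ distinct values, which we store with multiplicities.

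By induction, the total displacement in a block $B$ of length $2^j$ is at most $((1+\theta)^j-1)c(B)$. Indeed, before the last rounding it is at most $((1+\theta)^{j-1}-1)c(B)$. The united copy then costs at most $(1+\theta)^{j-1}c(B)$, and rounding adds at most $\theta$ times this amount.

Hence the cost $\tilde c$ of the union of all copies satisfies $|\tilde c-c(I)|\le\eta c(I)/4$. So $\tilde c/(1-\eta/4)$ lies in $[c(I),(1+2\eta/3)c(I)]$. For either $p$, round the answer up to a multiple of a fixed unit $n^{-O(1)}\le\eta/6$. □

**LEMMA 2.2. (TABLE; after [5, 6])** *Let $R,1/\delta\le n^{O(1)}$ and $\delta\le1$. For all $1\le j\le R$, one can maintain a number $h_I(j)\le(1+\delta)\mathrm{Opt}(I,j)$ and a segmentation of $I$ into at most $j$ segments of cost at most $h_I(j)$. The space and the time per point are $d\cdot\mathrm{poly}(R\delta^{-1}\log n)$.*

*Proof.* Put $\eta=\delta/(2R)$ and number the points of $I$ from 1. Take $O(\eta^{-1}\log n)$ thresholds, including zero and all multiples of the unit, such that every relevant value can be rounded up to a threshold within a factor $1+\eta$.

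We compute values $F_j(t)$, starting with $F_j(0)=0$ and $F_0(t)=\infty$ for $t>0$. For each $j<R$ and threshold $\tau$, a slot holds the latest $i$ with $F_j(i)\le\tau$. It also holds the corresponding segmentation and a sketch of the points after $i$. When point $t$ arrives, for $j=1,\dots,R$ in turn, let $F_j(t)$ be the minimum of $\tau+\hat c((i,t])$ over the slots $(j-1,\tau)$. Then update the slots $(j,\cdot)$.

Let $(i^*,t]$ be the last segment of an optimal solution for $j$ and $t$. The least threshold $\tau\ge F_{j-1}(i^*)$ has a slot holding some $i\ge i^*$. By monotonicity of $c$,
$$F_j(t)\le(1+\eta)\big(F_{j-1}(i^*)+c((i^*,t])\big).$$
Induction gives $F_j(t)\le(1+\eta)^j\mathrm{Opt}([1,t],j)$. Set $h_I(j)=F_j(|I|)$. □

## 3 Shift and Segment for the $k$-segmentation problem

**3.1 SHIFT&SEGMENT algorithm.** Set
$$\delta=\varepsilon/100,\qquad r=\lceil600/\delta\rceil,\qquad R=r+\lceil40r/\delta\rceil,\qquad\Delta=\lceil20R/\delta\rceil.$$
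A *scale* $\Lambda$ is a power of two between $1/(4k)$ and an upper bound $n^{O(1)}$ on all costs. There are $O(\log n)$ scales. Algorithm 1 gives the outline, and its components are defined below.

> **Algorithm 1** The SnS algorithm
>
> **Input:** Stream $T$, number of segments $k$, accuracy $\varepsilon$.
>
> **Output:** A segmentation of $T$ into at most $k$ segments.
>
> 1. Draw $\rho$ uniformly from $\{1,\dots,r\}$.
> 2. For all scales $\Lambda$ in parallel:
>    - Divide the stream into windows. Abandon the scale if more than $9k$ windows are completed.
>    - Place a cut in each window whose index is $\rho$ modulo $r$.
>    - Compute the table of each chunk between cuts. Pass it to the pool and to the exception list, then discard it.
> 3. Return the candidate with the least estimate.

*Windows.* Put $g_0=1$. Let $g_i$ be the first index for which the sketch with $\eta=1$ gives $\hat c([g_{i-1},g_i])>2\Lambda$. Suppose that $g_1,\dots,g_m$ exist and $g_{m+1}$ does not. For $i\le m$, define the *window* $W_i=[g_{i-1},g_i]$ and the *piece* $G_i=[g_{i-1},g_i-1]$. The last piece is $G_{m+1}=[g_m,n]$. Then
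$$c(W_i)>\Lambda,\qquad c(G_i)\le2\Lambda.\tag{3.1}$$
The pieces form a segmentation, and each point lies in at most two windows. A boundary $b$ is *inside* $W_i$ if $g_{i-1}\le b<g_i$. No boundary is inside two windows.

*Cuts.* Call $W_i$ a *cut window* if $i\equiv\rho\pmod r$. We choose a boundary $z_i$ inside it such that
$$c([g_{i-1},z_i])+c((z_i,g_i])\le4\big(c([g_{i-1},b])+c((b,g_i])\big)\tag{3.2}$$
for every $b$ inside $W_i$.

To do so, keep a slot for $\tau=0$ and for each relevant power of two $\tau$. While the window is incomplete, the slot holds the latest index $b'$ with $\hat c([g_{i-1},b'])\le\tau$, and a sketch with $\eta=1$ of the points after $b'$. When the window is completed, choose the slot minimizing $\tau+\hat c((b',g_i])$. For any $b$ inside the window, the least $\tau\ge\hat c([g_{i-1},b])$ is at most $4c([g_{i-1},b])$, and its slot holds some $b'\ge b$. This proves (3.2).

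*Chunks.* The cuts divide $[1,n]$ into *chunks*. For each chunk $C$ we compute the table $h_C$ of Lemma 2.2. A cut is known only when its window is completed. So whenever a slot receives an index $b'$, we attach a frozen copy of the running table and a fresh table starting at $b'+1$. When a slot is chosen, its frozen copy describes the chunk just closed, and its fresh table becomes the running table. The end of the stream closes the last chunk.

The *base size* $\beta_C$ is one plus the number of non-cut windows between the two ends of $C$. Thus $\beta_C\le r$ and $\sum_C\beta_C=m+1$. Each chunk meets at most $r+1$ pieces, so
$$\mathrm{Opt}(C,r+1)\le2(r+1)\Lambda\le4r\Lambda.\tag{3.3}$$

*The pool.* Take the lower convex hull of the points $(j,h_C(j))$, from $j=1$ to the first minimizer of $h_C$. The *width* of an edge is its increase in $j$, and its *gain* is its decrease in value divided by its width. Gains are positive and strictly decrease along the hull.

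Put $\gamma=\sqrt\delta$. The *class* of $x>0$ is $\lfloor\log_{1+\gamma}x\rfloor$, and zero has its own class. Keep a vertex if it is the first or last vertex of its value class, or if the gains of its two edges have different classes. Let $H_C$ interpolate the kept vertices linearly and be constant to the right of the last one. The function $H_C$ is convex.

The pool holds the one-segment solution of every closed chunk. It also holds some edges of the functions $H_C$, each with the segmentation at its right end. Its *load* is the number of closed chunks plus the total width of its edges. Order edges by decreasing gain, breaking ties by chunk. When a chunk closes, insert all its edges. Then delete the last edge in this order for as long as the load exceeds $k$. If there are more than $k$ chunks, the pool yields no candidate.

The edges retained for a chunk form an initial part of $H_C$. The pool's candidate uses the last retained vertex of each chunk. Its number of segments is at most the load.

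*The exception list.* For every closed chunk, store its segmentation for $j=\beta_C$. In addition, for all integers $a,b\ge0$ with $a+b\le\Delta$, keep a choice of sizes $1\le j_C\le R$, if there is one, minimizing $\sum_Ch_C(j_C)$ subject to
$$\sum_C(j_C-\beta_C)^+=a,\qquad\sum_C(\beta_C-j_C)^+=b.$$
Such a choice is stored by listing the at most $\Delta$ chunks with $j_C\ne\beta_C$, together with their segmentations. When a chunk closes, update the choices by trying its $R$ sizes. The final candidate is the best choice with $m+1+a-b\le k$.

The *estimate* of a candidate is the sum of its table values, and is an upper bound on its cost. We add two further candidates. One is the single segment $[1,n]$, with its sketch estimate. The other is the partition into maximal runs of equal points, with estimate zero, which is kept while there are at most $k$ runs.

**OBSERVATION 1.** *The function $H_C$ has $O(\varepsilon^{-1/2}\log n)$ vertices, and $H_C(j)\le(1+\delta)h_C(j)$ for $1\le j\le R$.*

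*Proof.* Values and gains are monotone along the hull, and the positive ones lie between $n^{-O(1)}$ and $n^{O(1)}$. Each therefore changes class $O(\gamma^{-1}\log n)$ times.

Let $u<v$ be consecutive kept vertices. If they are adjacent on the hull, $H_C$ equals the hull on $[u,v]$. Otherwise $h_C(u)\le(1+\gamma)h_C(v)$, and all gains between them lie in some range $[\sigma,(1+\gamma)\sigma]$. On $[u,v]$, the chord then exceeds the hull by at most
$$\gamma\sigma(v-u)\le\gamma\,(h_C(u)-h_C(v))\le\delta h_C(v).$$
On this interval the hull is at least $h_C(v)$ and at most $h_C$. To the right of the last vertex, $H_C=\min h_C$. □

**THEOREM 3.1.** *The SnS algorithm makes one pass, takes $nd\cdot\mathrm{poly}(L)$ time, and stores $O(k\varepsilon^{-1/2}\log^2n)+d\cdot\mathrm{poly}(L)$ words.*

*Proof.* Consider one scale. It has $O(\log n)$ tables and sketches at a time, which take $d\cdot\mathrm{poly}(L)$ words. The base segmentations take $O(k)$ words, and the listed exceptions take $O(\Delta^3R)$.

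If the last retained vertex of a chunk is $j$, each of its $O(\varepsilon^{-1/2}\log n)$ segmentations in the pool has at most $j$ segments. These values of $j$ sum to at most $k$. So the pool takes $O(k\varepsilon^{-1/2}\log n)$ words.

Each point takes $d\cdot\mathrm{poly}(L)$ time. With the edges in a heap, closing a chunk takes amortized $\mathrm{poly}(L)$ time. Multiply these bounds by the $O(\log n)$ scales. □

**3.2 Analysis of the SnS algorithm.** We will transform an optimal solution into one that uses all the cuts. The first lemma frees a few segments at small cost.

**LEMMA 3.1.** *Let $f$ be a step function with $k$ segments and cost $V$. Let $G$ be a segmentation with at most $k-a$ segments, where $a>0$, each of cost at most $\Gamma$. For every integer $0\le s\le a/4$, there is a step function with $k-s$ segments and cost at most $V+s(6\Gamma+24V/a)$.*

*Proof.* A *cell* is a nonempty intersection of a segment of $f$ with a segment of $G$. Order cells by size, breaking ties by position. A cell is *light* if an adjacent cell in the same segment of $G$ is larger, and *heavy* otherwise. A segment of $f$ is *weak* if all its cells are light. Let $w$ be the number of weak segments.

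Two heavy cells in one segment of $G$ cannot be adjacent. Any cell between two consecutive such heavy cells is light and is an entire segment of $f$, so that segment is weak. Hence there are at most $|G|+w$ heavy cells. Every other segment of $f$ contains a heavy cell, so $k-w\le|G|+w$. Thus $w\ge a/2$.

A weak segment has at most two cells, since a middle cell would be an entire segment of $G$ and hence heavy. Each of its cells $X$ has a larger adjacent cell $Y$ in the same segment of $G$, and $Y$ belongs to a neighboring segment of $f$. Attach $X$ to that neighbor, keeping the neighbor's representative. This removes the weak segment. By Fact 2.1, the new cost of $X$ is at most $3(\Gamma+\mathrm{cost}(Y,f))$. So the removal costs at most $6\Gamma$ plus three times the total cost of the neighboring segments.

Among the weak segments, take those of odd index or those of even index, whichever are more numerous. This gives at least $a/4$ pairwise nonadjacent segments, whose removals do not interfere. Their neighbors' costs sum to at most $2V$. The average removal therefore costs at most $6\Gamma+24V/a$. Perform the $s$ cheapest. □

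For a step function $f$, let $q_i$ be the number of its boundaries inside $W_i$, and let $y_i=\mathrm{cost}(W_i,f)$. Call $W_i$ *regular* if $q_i=1$ and $y_i\le\Lambda/16$. The second lemma shows that a cut in a regular window needs no extra segment.

**LEMMA 3.2.** *In a regular cut window $W_i$, moving the boundary of $f$ to $z_i$ while keeping both representatives increases the cost by at most $15y_i$.*

*Proof.* Let $b$ be the boundary, and let $\mu,\mu'$ be the representatives to its left and right. Suppose $b<z_i$; the case $b>z_i$ is symmetric. Put $A=[g_{i-1},b]$ and $B=(b,z_i]$. By (3.2), $c(A\cup B)\le4y_i$.

If $|A|\le|B|$, Fact 2.1 gives $\mathrm{cost}(A,\mu')\le15y_i$. Then $c(W_i)\le\mathrm{cost}(W_i,\mu')\le16y_i\le\Lambda$, contradicting (3.1). So $|B|<|A|$, and Fact 2.1 gives $\mathrm{cost}(B,\mu)\le15y_i$. Only the points of $B$ change representative. □

The endpoints of the window keep their representatives, so moves in different windows do not interfere.

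**LEMMA 3.3.** *Suppose $V>0$. There is a scale $\Lambda$ that is not abandoned and has the following property, where $N=V/\Lambda$. With probability at least $2/3$, there are integers $1\le j_C\le R$ for its chunks such that*
$$\sum_Cj_C\le k-\lfloor\delta N/2\rfloor,\qquad\sum_C|j_C-\beta_C|\le10N,\qquad\sum_C\mathrm{Opt}(C,j_C)\le(1+74\delta)V.$$

*Proof. Choosing the scale.* Let $m(\Lambda)$ be the number of windows in the whole sequence at scale $\Lambda$. The windows do not depend on $\rho$. Choose the largest power of two $\Lambda\le V$ with
$$m(\Lambda)+1\ge k-V/\Lambda.\tag{3.4}$$
Every $\Lambda\le V/k$ satisfies (3.4). Hence $\Lambda>V/(2k)$, so $\Lambda$ is a scale and $1\le N<2k$.

Take an optimal step function, splitting segments if necessary so that it has exactly $k$. Put $s=\lfloor\delta N\rfloor$. If $N<2$, then $s=0$. Otherwise (3.4) fails at $2\Lambda$. The pieces at that scale number fewer than $k-N/2$ and each costs at most $4\Lambda$, so Lemma 3.1 applies with $a=N/2$ and $\Gamma=4\Lambda$. In either case we obtain a step function $f$, independent of $\rho$, with $k-s$ segments and cost at most
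$$V+72s\Lambda\le(1+72\delta)V\le2V.$$

*Counting irregular windows.* Work at scale $\Lambda$. We have $\sum_iy_i\le4V$. A window with $q_i=0$ has $y_i>\Lambda$, so the number $m_0$ of such windows is at most $4N$. Thus $m\le k-1+m_0<9k$, and the scale is not abandoned.

Let $q_*$ count the boundaries of $f$ that are inside no window. By (3.4),
$$q_*+\sum_i(q_i-1)^+=(k-s-1)-m+m_0\le5N.\tag{3.5}$$
At most $64N$ windows have $y_i>\Lambda/16$, and these include all with $q_i=0$. At most $5N$ have $q_i\ge2$. So at most $69N$ windows are irregular.

*Inserting the cuts.* Let $X$ be the number of irregular cut windows, and let $Y$ be the sum of $y_i$ over cut windows. Each window is a cut window with probability $1/r$. By Markov's inequality,
$$\Pr[X>\delta N/2]+\Pr[15Y>\delta V]\le\frac{138+60}{\delta r}<\frac13.$$
Suppose neither event occurs. Apply Lemma 3.2 in every regular cut window. In every irregular cut window, add the cut as a boundary if it is absent. The resulting step function uses all cuts and costs at most $(1+73\delta)V$. Its number of segments is at most
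$$k-\lfloor\delta N\rfloor+\lfloor\delta N/2\rfloor\le k-\lfloor\delta N/2\rfloor.$$

Let $j_C$ be its number of segments in $C$. A non-cut window contributes $q_i-1$ to the difference $j_C-\beta_C$ of its chunk. A regular cut window contributes nothing. An irregular cut window contributes at most $q_i\le(q_i-1)^++1$ in total to its two chunks. The last chunk also receives $q_*$. By (3.5),
$$\sum_C|j_C-\beta_C|\le m_0+5N+X\le10N.$$

*Bounding the sizes.* A chunk with $j_C>R$ has $j_C-\beta_C>40r/\delta$, so there are at most $\delta N/(4r)$ such chunks. For each of them, replace $j_C$ by $r+1$. This decreases the first two sums in the lemma. By (3.3), it adds at most $\delta N\Lambda=\delta V$ to the cost. □

**THEOREM 3.2.** *For both $E_1$ and $E_2$, the SnS algorithm always outputs at most $k$ segments. With probability at least $2/3$, its output costs at most $(1+\varepsilon)V$. In particular, it solves Problem 1.*

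*Proof.* Every candidate has at most $k$ segments. If $V=0$, the partition into runs is a candidate. Otherwise, take the scale and sizes of Lemma 3.3. We show that some candidate has estimate at most
$$(1+\delta)\sum_Ch_C(j_C)\le(1+\delta)^2(1+74\delta)V\le(1+\varepsilon)V.$$

If $N<2R/\delta$, then $\sum_C|j_C-\beta_C|\le\Delta$. The exception list then gives a candidate with estimate at most $\sum_Ch_C(j_C)$.

If $N\ge2R/\delta$, then $\sum_Cj_C\le k-R$. Order all edges of all the $H_C$ as in the pool. Let $P$ be the longest prefix of this order whose total width, plus the final number of chunks, is at most $k$. No edge of $P$ is ever deleted: when it is last in the pool, all edges in the pool belong to $P$, so the load is at most $k$.

Let $j_C^*$ be the vertex of $H_C$ reached by the edges of $P$. The pool's estimate is at most $\sum_CH_C(j_C^*)$. Let $\sigma$ be the gain of the first edge outside $P$, or zero if there is none. By convexity, $j_C^*$ minimizes $H_C(j)+\sigma j$ over $j\ge1$. If $\sigma>0$, then $\sum_Cj_C^*>k-R$, because the next edge does not fit and has width less than $R$. In either case,
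$$\sum_CH_C(j_C^*)\le\sum_CH_C(j_C)+\sigma\sum_C(j_C-j_C^*)\le\sum_CH_C(j_C).$$
Observation 1 completes the proof. □

Running $\ell$ independent copies and taking the least estimate reduces the failure probability to $3^{-\ell}$. The sketches also supply representatives that cost no more than their estimates, namely the mean, or the median of the displaced values. Storing these multiplies the leading space term by $d$.

## 4 Two-pass SnS algorithm

The pool is large because it stores segmentations before knowing which will be used. A second pass makes this unnecessary.

**THEOREM 4.1.** *With two passes and a write-only output stream, the guarantee of Theorem 3.2 can be achieved in $nd\cdot\mathrm{poly}(L)$ time with $d\cdot\mathrm{poly}(L)$ words of working memory, for every $k$.*

*Proof.* In the first pass, run SnS without retaining segmentations of closed chunks. Count the runs instead of storing them. The exception list records only chunk indices, sizes and estimates.

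Replace the pool as follows. Let $\bar j_C$ be the last vertex of $H_C$, and maintain $J=\sum_C\bar j_C$ and $A=\sum_CH_C(\bar j_C)$. Round the gains up, within a factor $1+\delta$, to a grid of $O(L)$ values. For each rounded gain, maintain the total width of its edges.

At the end, select $(J-k+R)^+$ units of width in increasing order of rounded gain. If there are too few units, there is no candidate. Otherwise the estimate is $A$ plus the rounded gains of the selected units.

In the second case of Theorem 3.2, lowering each size from $\bar j_C$ to $\min(j_C,\bar j_C)$ removes at least $(J-k+R)^+$ units. Their true gains sum to $\sum_CH_C(j_C)-A$. So the estimate is at most
$$(1+\delta)\sum_CH_C(j_C)\le(1+\delta)^3(1+74\delta)V\le(1+\varepsilon)V.$$

The second pass outputs the candidate of least estimate, recomputing the same chunks and tables with the same $\rho$. Only the new type of candidate needs explanation. If no unit was selected, use $\bar j_C$ in every chunk. Otherwise, let $\sigma$ be the largest selected rounded gain. In each chunk, start at $\bar j_C$ and move left over all edges of rounded gain below $\sigma$. Also move over edges of rounded gain $\sigma$, while their total width across chunks stays within the selected amount. After the first such edge that does not fit, take no more of them.

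Fewer than $R$ selected units remain unused. So the output has at most $k$ segments, and its cost is at most the estimate. □

## 5 Lower bound for one-pass segmentation

The hard input is an increasing ramp with small perturbations. They hide a different good segmentation for each of about $1/\sqrt\varepsilon$ budgets, up to logarithmic factors. The end of the stream decides which budget applies. Apart from the definitions of Section 2, the notation here is independent of earlier sections.

**THEOREM 5.1.** *There is a constant $\varepsilon_0>0$ such that the following holds for $p\in\{1,2\}$, $\varepsilon\le\varepsilon_0$, $k\ge1/\varepsilon$ and $n\ge k/\sqrt\varepsilon$. Every randomized algorithm for Problem 1, even with $d=1$, uses*
$$\Omega\!\left(\frac{k}{\sqrt\varepsilon\,\log^2(1/\varepsilon)}\right)$$
*bits of memory.*

**5.1 The hard sequences.** Let $\kappa$ be a large integer constant, and take $\varepsilon_0$ sufficiently small in terms of $\kappa$. The constants in the $O(\cdot)$ bounds below do not depend on $\kappa$. Put
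$$w=\lceil2\log_2(1/\varepsilon)\rceil,\quad B=\kappa w,\quad g=2B+10,\quad q=\left\lfloor\frac1{2g\sqrt\varepsilon}\right\rfloor,\quad M=\lfloor kq/2\rfloor,\quad n_0=gM.$$
Let $U$ be the set of primes in $(q,2q]$. By the prime number theorem, $|U|=\Theta(q/\log q)$. For $u\in U$, choose a residue $\phi_u$ and let
$$C_u=\{1\le y<M:\ y\equiv\phi_u\pmod u\}.$$
Let $F_u$ count the integers $y$ for which all of $y,y+u,\dots,y+(w-1)u$ lie in $\bigcup_{v\ne u}C_v$.

**OBSERVATION 2.** *The residues can be chosen so that $F_u\le M/q^3$ for every $u\in U$.*

*Proof.* Choose them independently and uniformly. Each $v\ne u$ is a prime larger than $w$, so $C_v$ contains at most one term of a given progression. It contains a given term with probability at most $1/q$. Summing over assignments of distinct classes to the terms, the whole progression is covered with probability at most $(|U|/q)^w\le2^{-w}\le q^{-4}$. Thus $\mathbb E\sum_uF_u\le M/q^3$. □

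Fix such residues. Give each $y\in\bigcup_uC_u$ a bit $\xi_y$, and call the position $gy+\xi_y$ *special*. Put $\sigma_i=-B$ at special positions and $\sigma_i=0$ elsewhere. The stream begins with the prefix
$$t_i=i+\sigma_i-\sigma_{i-1},\qquad1\le i\le n_0.$$

For $u\in U$, let $\Pi_u$ be the segmentation of the prefix with boundaries $gy+\xi_y$ for $y\in C_u$. Write $D=gu$, and let $K=|C_u|+1$ be its number of segments. Then
$$K=n_0/D+O(1),\qquad k/5\le K\le3k/5,\qquad D^2\le1/\varepsilon\le5K.\tag{5.1}$$
All segments of $\Pi_u$ have length at most $D+1$, and the interior ones have length at least $D-1$. Since $|t_i-i|\le B\le D/2$, the cost of $\Pi_u$ is at most $n_0D^p\le n^2$.

The *suffix for $u$* consists of the values $n^3,2n^3,\dots,(k-K)n^3$, with the last value repeated until the stream has length $n$. The whole stream then has a $k$-segmentation with the same cost as $\Pi_u$. A segment containing a suffix value and any different value costs more than $4n^2$. Consequently, a correct output induces a segmentation $Q$ of the prefix with
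$$|Q|\le K,\qquad\mathrm{cost}(Q)\le(1+3\varepsilon)\,\mathrm{cost}(\Pi_u).\tag{5.2}$$

**5.2 Analysis of the hard sequences.** Fix $u$. For an interval $(a,b]$ of the prefix, let $\ell=b-a$, and let $z\in\{0,1,2\}$ count how many of $a,b$ are not special.

**LEMMA 5.1.** *There are $\lambda\ge0$ and a function $\Psi$ such that the excess*
$$e(a,b)=\frac{c((a,b])+\lambda-\Psi(b)+\Psi(a)}{D^{p-1}}$$
*satisfies*
$$e(a,b)\ge\lfloor(\ell-D)^2/8\rfloor+zB/4.\tag{5.3}$$
*Moreover, the segments of $\Pi_u$ have total excess $O(K)$.*

*Proof.* First let $p=2$. The values in $(a,b]$ sum to $\ell(a+b+1)/2+\sigma_b-\sigma_a$. With $\Phi(b)=\sum_{i\le b}(t_i^2-i^2)-(2b+1)\sigma_b$, expansion gives
$$c((a,b])=\frac{\ell^3-\ell}{12}+\ell(\sigma_a+\sigma_b)-\frac{(\sigma_b-\sigma_a)^2}{\ell}+\Phi(b)-\Phi(a).$$
Take $\lambda=D^3/6$ and $\Psi(b)=\Phi(b)+b\big((3D^2-1)/12-2B\big)$. Then
$$D\,e(a,b)=\frac{(\ell-D)^2(\ell+2D)}{12}+B\ell z-\frac{B^2}{\ell}\mathbf 1_{z=1}.$$
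If $\ell\ge D/2$, this gives $e\ge(\ell-D)^2/6+z(B/2-2B^2/D^2)$. If $\ell<D/2$, it gives $e\ge(\ell-D)^2/8+D^2/96-B^2/D$. Both imply (5.3), since $D/B\ge2q$ is large. An interior segment of $\Pi_u$ has $e\le1$, and each end segment has $e=O(D^2)$.

Now let $p=1$, and put $h=\lfloor\ell/2\rfloor$. The cost is at least the sum of the last $h$ values minus the sum of the first $h$. Thus
$$c((a,b])\ge\lfloor\ell^2/4\rfloor+\sigma_a+\sigma_b-\sigma_{a+h}-\sigma_{b-h}\ge\lfloor\ell^2/4\rfloor-B(2-z).$$
Take $\lambda=D^2/4+2B$ and $\Psi(b)=bD/2$. Since $D$ is even, $e\ge\lfloor(\ell-D)^2/4\rfloor+Bz$, which implies (5.3).

Since $u$ is odd, the midpoint $(a+b)/2$ of an interior segment of $\Pi_u$ is at distance at least $g/2-1=B+4$ from every special position. Hence $\sigma_{a+h}=\sigma_{b-h}=0$, and every $t_i$ is on the same side of $(a+b+1)/2$ as $i$. Both displayed inequalities are then equalities, and $e=0$. Each end segment has $e=O(D^2)$.

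In both cases the total excess is $O(K+D^2)=O(K)$, by (5.1). □

**LEMMA 5.2.** *Every $Q$ satisfying (5.2) shares at least $0.99K$ boundaries with $\Pi_u$.*

*Proof.* The terms involving $\Psi$ telescope, and $|Q|\le|\Pi_u|$. So the total excess of $Q$ exceeds that of $\Pi_u$ by at most $3\varepsilon n_0D=O(\varepsilon D^2K)$. It is therefore $O(K)$.

Call a segment *standard* if $z=0$ and $|\ell-D|\le1$. Any other segment has $z\ge1$ or $|\ell-D|\ge g-1$, so its excess is at least $B/4$. All excesses are nonnegative. Hence $Q$ has $\nu=O(K/B)$ nonstandard segments.

By (5.3), a segment with $\ell>2D$ has excess at least $\ell$. The nonstandard segments therefore have total length at most $2D\nu+O(K)=O(KD/B)$. Standard segments have length at most $D+1$, so by (5.1) there are at least $K-O(K/B)$ of them.

The standard segments form at most $\nu+1$ maximal runs. The endpoints in a run are special positions whose labels $y$ form a progression with difference $u$. If one label lies in $C_u$, all do, and the run consists of segments of $\Pi_u$. Otherwise all labels lie in $\bigcup_{v\ne u}C_v$. In that case every segment of the run, except at most the last $w$, starts at a label counted by $F_u$.

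The number of standard segments that are not in $\Pi_u$ is thus at most
$$F_u+w(\nu+1)=O(K/q^2)+O(K/\kappa)+w.$$
For large $\kappa$ and small $\varepsilon_0$, at least $0.99K$ standard segments belong to $\Pi_u$. Their left endpoints are distinct common boundaries. □

*Proof of Theorem 5.1.* Call $y\in C_u$ *private* if it lies in no other class. For $v\ne u$, we have $|C_u\cap C_v|\le M/(uv)+1=O(K/q)$. Since $|U|=o(q)$, each $C_u$ has at least $0.9K$ private elements. Their total number is $P=\Omega(k|U|)$.

Choose the bits $\xi_y$ independently and uniformly, and let $Z$ be the algorithm's memory after the prefix. For each $u$, resume from $Z$ with the suffix for $u$; this suffix does not depend on the bits. For each private $y\in C_u$, guess that $\xi_y=1$ exactly when the output has a boundary at $gy+1$.

A wrong guess requires a boundary of $\Pi_u$ missing from the output, or an output boundary inside the prefix that is not in $\Pi_u$. For a correct output, Lemma 5.2 and (5.2) allow at most $0.01K$ of each kind. The expected fraction of wrong guesses is therefore at most $1/3+0.02/0.9<0.4$.

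By averaging, fix the algorithm's random choices so that this bound holds for all $P$ guesses together. Every guess is now a function of $Z$. Let $h_2$ be the binary entropy function. Independence of the bits, Fano's inequality and concavity of $h_2$ give
$$H(Z)\ge\sum_{y\text{ private}}I(\xi_y;Z)\ge(1-h_2(0.4))P=\Omega(kq/\log q).$$
Since $q=\Theta(\varepsilon^{-1/2}/\log(1/\varepsilon))$, the theorem follows. □

The bound also holds if the algorithm may write boundaries early to a write-only output, as in Section 4. The boundaries already written inside the prefix form a set of at most $k$ positions among $n_0$. Adding this set to $Z$ takes only $O(k\log(1/\varepsilon))$ bits.

## 6 Conclusions

We gave a one-pass $(1+\varepsilon)$-approximation for $k$-segmentation under the $E_1$ and $E_2$ errors. For fixed $\varepsilon$ it runs in near-linear time for every $k$. When $k$ exceeds $d$ times a fixed polynomial in $\varepsilon^{-1}\log n$, and $n\ge k/\sqrt\varepsilon$, our upper and lower bounds determine the required space as $k/\sqrt\varepsilon$, up to logarithmic factors. A second pass removes the dependence of the working memory on $k$. The exact logarithmic factors, the optimal space for small $k$, and whether a deterministic algorithm can match the one-pass bound remain open.

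## References

[1] J. Acharya, I. Diakonikolas, C. Hegde, J. Li, and L. Schmidt. Fast and near-optimal algorithms for approximating distributions by histograms. In *PODS*, 2015.

[2] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41(1), 1994.

[3] R. Bellman. On the approximation of curves by line segments using dynamic programming. *Communications of the ACM*, 4(6), 1961.

[4] S. Guha. Tight results for clustering and summarizing data streams. In *ICDT*, pages 268–275, 2009.

[5] S. Guha, N. Koudas, and K. Shim. Data-streams and histograms. In *STOC*, pages 471–475, 2001.

[6] S. Guha, N. Koudas, and K. Shim. Approximation and streaming algorithms for histogram construction problems. *ACM Transactions on Database Systems*, 31(1):396–438, 2006.

[7] S. Har-Peled and S. Mazumdar. On coresets for k-means and k-median clustering. In *STOC*, 2004.

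[8] D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32(1), 1985.

[9] C. Konrad and L. Kozma. Streaming algorithms for partitioning integer sequences. arXiv:1404.1732, 2014.

[10] I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 8(1), 1999.

[11] G. Rosman, M. Volkov, D. Feldman, J. W. Fisher III, and D. Rus. Coresets for k-segmentation of streaming data. In *NIPS*, 2014.

[12] G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 48, 1992.

[13] P. Sinha and A. A. Zoltners. The multiple-choice knapsack problem. *Operations Research*, 27(3), 1979.

[14] N. Tatti. Strongly polynomial efficient approximation scheme for segmentation. arXiv:1805.11170, 2018.

[15] E. Terzi and P. Tsaparas. Efficient algorithms for sequence segmentation. In *SDM*, pages 316–327, 2006.
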